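# LOCAL HIGH ORDER ACCURACY OF VARIATIONAL FINITE ELEMENT METHODS FOR DEGENERATE HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ennaji, Igbida and Nguyen compute the maximal subsolution of a degenerate Hamilton–Jacobi equation by maximizing the integral over finite element subsolutions. We prove that kinks need not limit the order of this method away from them. Consider the Eikonal equation in a convex polygon, with a smooth positive right-hand side and zero boundary data, on quasi-uniform meshes without almost collinear edges at interior vertices. Away from the cut locus, elements of any degree $k$ converge with the optimal order $k$ in $L^1$, and with order $k-1$ uniformly. No upwinding, limiter or stabilization is used. The result extends to degenerate planar equations under explicit geometric conditions.

We also study a convex stabilized variant, with zero boundary data, on any quasi-uniform mesh of a polytope of dimension $N\le k$. It converges uniformly whatever the Aubry set, provided the zero sublevel sets of the Hamiltonian are compact, convex, Hölder continuous and contain the origin. It has order $k$ in $L^1$ near every point reached from a boundary facet by a nondegenerate characteristic along which the solution and the Hamiltonian are smooth.

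## 1. Introduction

### 1.1. Motivation and related works

We study the approximation of the Hamilton–Jacobi (HJ) equation
$$H(x,\nabla u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
when the sets $Z(x)=\{p: H(x,p)\le0\}$ are convex and contain the origin. The model is the Eikonal equation
$$|\nabla u|=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
with $f\ge0$. When the Aubry set is not empty, viscosity solutions need not be unique, and one looks for the largest subsolution.

Ennaji, Igbida and Nguyen [11] characterize this function as the maximizer of $\int_\Omega v$ under the constraint $\nabla v\in Z(x)$. They restrict the problem to a space $V_h$ of finite elements of degree $k$,
$$(\mathcal M_h):\qquad \max\Big\{\int_\Omega v\,dx:\ v\in V_h,\ \nabla v(x)\in Z(x)\text{ a.e.}\Big\},$$
and apply the augmented Lagrangian algorithm ALG2. A similar method for distance functions appears in [3]. The formulation makes sense for every degree and needs no information on the characteristics. No error estimate is given in [11].

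The difficulty is that $u$ has kinks. Monotone schemes cope with them, but the classical error bound has order $1/2$ [8]. Convexity gives estimates of order up to one in $L^1$; see [15], and [2] for recent $L^p$ results. Filtered schemes [4, 18] and $L^1$-minimization [13] are provably convergent without being monotone. High order eikonal solvers are developed in [1, 12, 19], where the high order is established for smooth solutions or observed numerically. We have not found in the literature a proof that arbitrarily high order persists on unstructured meshes when the solution has kinks elsewhere in the domain.

For $(\mathcal M_h)$ this is far from evident. The problem couples all the unknowns, and its admissible set is not stable under pointwise maxima. A maximizer could therefore give up accuracy in a smooth region in order to gain volume near a kink.

### 1.2. Main contributions

We prove two theorems which rule out this loss of accuracy.

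The first, Theorem 2.2, concerns $(\mathcal M_h)$ itself in the plane. Its simplest consequence is the following. Let $\Omega$ be a convex polygon and let $f$ be smooth and positive. Let the meshes be quasi-uniform, with no two almost collinear edges at an interior vertex. Then, for every $k\ge1$ and every compact set $K\subset\Omega$ disjoint from the cut locus,
$$\|u-u_h\|_{L^1(K)}\le Ch^k,\qquad \|u-u_h\|_{L^\infty(K)}\le Ch^{k-1}.\tag{1.2}$$
Nothing is assumed on the structure of the cut locus, and the first exponent is optimal. Any quasi-uniform mesh satisfies the condition on edges after its vertices are moved by a small fraction of $h$. The theorem also allows $f$ to vanish, to finite order, on finitely many points and arcs. It then applies along smooth characteristics whose foot is not a nearest boundary point to a zero of $f$.

The second, Theorem 2.3, holds in any dimension $N$ and on any quasi-uniform mesh, for $k\ge N$. It concerns a variant of $(\mathcal M_h)$ with a convex penalty on jumps, in which $Z$ is slightly enlarged near the degenerate points. If $Z$ is Hölder continuous, this variant converges whatever the Aubry set. It has order $k$ in $L^1$ near each point whose backward characteristic is smooth and nondegenerate, in the sense of Definition 2.1. No further regularity is needed elsewhere.

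The proofs use the dual variable of [11], a discrete flux. Testing it against a localized error gives an inequality in which the cut-off term has a favourable sign. What remains is an interpolation error, integrated against a flux that may be singular. In the plane two facts control it:

* The gradient constraint is itself a stabilization. Its slack bounds the jumps of all derivatives of $u_h$.
* The flux cannot concentrate on a characteristic that serves only a thin part of the domain.

The use of nested subdomains and superapproximation goes back to Nitsche and Schatz [17], and to [14] for linear transport. Penalties on jumps of derivatives are classical [5]. The enlargement of $Z$ is modelled on the truncation of Camilli and Grüne [6].

Throughout, the boundary data vanish and the constraint is imposed at every point, so quadrature is not analysed. We do not know whether $(\mathcal M_h)$ itself has local order $k$ when $N\ge3$, or on all meshes.

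### 1.3. Plan of the paper

Section 2 states the theorems and proves global estimates of low order. Section 3 studies the discrete flux. Section 4 contains the localization argument. Section 5 treats the Eikonal equation, the mesh condition and the optimality of the order.

## 2. Maximal subsolutions and discrete maximization problems

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open polytope with Lipschitz boundary. Let $H$ be continuous on $\overline\Omega\times\mathbb R^N$. We always assume:

* (H1) $Z(x)$ is compact;
* (H2) $Z(x)$ is convex;
* (H3) $0\in Z(x)$;
* (H4) $x\mapsto Z(x)$ is Hölder continuous on $\overline\Omega$ for the Hausdorff distance, with exponent $\alpha\in(0,1]$.

Fix $L\ge1$ with $Z(x)\subset\overline B(0,L)$. Let $\sigma(x,\cdot)$ be the support function of $Z(x)$. Let $d_\sigma(x,y)$ be the infimum of $\int\sigma(c,\dot c)$ over Lipschitz curves $c$ from $x$ to $y$ in $\overline\Omega$.

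A *subsolution* is a Lipschitz function $v$ with $\nabla v\in Z$ a.e. Equivalently, $v(y)-v(x)\le d_\sigma(x,y)$ for all $x,y$. The functions $d_\sigma(x,\cdot)$ are subsolutions. The largest subsolution vanishing on $\partial\Omega$ is
$$u=\min_{y\in\partial\Omega}d_\sigma(y,\cdot)\ \ge 0;$$
see [11, Section 2]. The *degeneracy set* is
$$\mathcal N=\{x\in\overline\Omega:\ 0\notin\operatorname{int}Z(x)\}.$$
For (1.1) it is the zero set of $f$.

**Definition 2.1.** A point $x_0\in\Omega$ is *regular* if it is the endpoint of a smooth curve $\gamma$ with the following properties.

1. The curve starts in the relative interior of a facet of $\partial\Omega$, then stays in $\Omega$, and does not meet $\mathcal N$.
2. The function $u$ is $C^\infty$ in a neighbourhood of $\gamma$ in $\overline\Omega$.
3. Near the points $(\gamma,\nabla u(\gamma))$, $H$ is $C^\infty$ and $\nabla_pH\neq0$. Moreover $\dot\gamma$ is a positive multiple of $\nabla_pH(\gamma,\nabla u(\gamma))$.

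A regular point has a *thin shadow* if there are $C>0$ and $\kappa\in(0,1]$ such that the sets
$$\operatorname{Sh}(x,\eta)=\{y\in\Omega:\ u(x)+d_\sigma(x,y)<u(y)+\eta\}$$
have measure at most $C\eta^\kappa$, for all $\eta>0$ and all $x\in\overline\Omega$ near $\gamma$.

We use conforming simplicial meshes of $\Omega$ which are *quasi-uniform*: each simplex has diameter at most $h$ and contains a ball of radius $ch$. The space $V_h$ consists of the continuous piecewise polynomials of degree at most $k$ that vanish on $\partial\Omega$. Lagrange interpolation is denoted by $I_h$.

For $v\in V_h$, let $v_T$ be the polynomial on $\mathbb R^N$ that equals $v$ on the simplex $T$. If $F=T\cap T'$ is an interior face, set
$$j_F(v)=h^{-k-1}\|v_T-v_{T'}\|_{L^\infty(T\cup T')}.$$
This seminorm acts as a discrete derivative of order $k+1$. The barycentres of $T$ and $F$ are $x_T$ and $x_F$.

We always take $h$ small, and write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $h$. If $g$ is $C^{k+1}$ on a convex set $B$ with $T\subset B\subset B(x_T,2h)$, Taylor's formula gives
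$$\|g-(I_hg)_T\|_{L^\infty(B)}+h\|\nabla (g-(I_hg)_T)\|_{L^\infty(B)}\lesssim h^{k+1}\|D^{k+1}g\|_{L^\infty(B)}.\tag{2.1}$$

### 2.2. Local error estimates

For $(\mathcal M_h)$ we need one assumption on the degeneracy and one on the mesh.

* (H5) Either $\mathcal N=\emptyset$, or $\mathcal N$ is a finite union of points and Lipschitz arcs, $Z=\{0\}$ on $\mathcal N$, and $Z(x)\supset B(0,c\operatorname{dist}(x,\mathcal N)^n)$ for some $c,n>0$.
* (A) At every interior vertex, the lines carrying any two distinct edges make an angle of at least $\theta_0$, where $\theta_0>0$ is independent of $h$.

The Eikonal data of Tests 3–5 in [11] satisfy (H5).

**Theorem 2.2.** *Let $N=2$ and $k\ge1$. Assume (H1)–(H5) and (A), and let $u_h$ be any solution of $(\mathcal M_h)$. Then $u_h\to u$ uniformly. Every regular point with a thin shadow has a neighbourhood $W$ such that*
$$\|u-u_h\|_{L^1(W)}+h\|\nabla (u-u_h)\|_{L^1(W)}+h^{N-1}\|u-u_h\|_{L^\infty(W)}\lesssim h^k.\tag{2.2}$$

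To define the stabilized problem, put
$$\mu=|\log h|,\qquad Z_h(x)=\operatorname{conv}\big(Z(x)\cup\overline B(0,1/\mu)\big),$$
$$\varepsilon=h^{k-N+1/2},\qquad P_h(v)=\varepsilon\sum_F h^N\,(j_F(v)-\mu)_+ ,$$
and consider
$$(\mathcal M_h^s):\qquad\max\Big\{\int_\Omega v\,dx-P_h(v):\ v\in V_h,\ \nabla v(x)\in Z_h(x)\text{ a.e.}\Big\}.$$
Both discrete problems are convex. They have solutions because their admissible sets are compact and contain $0$.

**Theorem 2.3.** *Let $k\ge N\ge2$. Assume (H1)–(H4), and let $u_h$ be any solution of $(\mathcal M^s_h)$. Then $u_h\to u$ uniformly, and every regular point has a neighbourhood $W$ on which (2.2) holds. If $\mathcal N=\emptyset$, then also*
$$\|u-u_h\|_{L^1(\Omega)}\lesssim h^{\alpha(k-N+1/2)/(k+1)}.$$

We refer to the two settings as the *planar case* and the *stabilized case*.

### 2.3. Global estimates

**Lemma 2.4.** *Let $Y=Z$ or $Y=Z_h$, and let $h\le\ell\le1$. Let $z\ge0$ be Lipschitz, with $z=0$ on $\partial\Omega$ and $\nabla z\in Y$ a.e. There is $z^\ell\in V_h$ such that*
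$$\|z-z^\ell\|_\infty\lesssim\ell,\qquad j_F(z^\ell)\lesssim\ell^{-k},\qquad \operatorname{dist}(\nabla z^\ell,Y)\le\vartheta:=C\big(\ell^\alpha+(h/\ell)^k\big).$$
*If $z$ is constant on $\Omega\cap B(x,3\ell)$, then $\nabla z^\ell=0$ on each simplex containing $x$. If $B(0,r)\subset Y$ wherever $\nabla z^\ell\ne0$, then $(1+\vartheta/r)^{-1}z^\ell$ has its gradient in $Y$. The constants do not depend on $z$.*

*Proof.* Extended by zero, $z$ is $L$-Lipschitz on $\mathbb R^N$. Let $g$ be the convolution of $(z-2L\ell)_+$ with a nonnegative mollifier of radius $\ell$. Then $g$ vanishes near $\partial\Omega$ and $|D^{k+1}g|\lesssim\ell^{-k}$. Convexity and (H4), which $Z_h$ inherits, give $\operatorname{dist}(\nabla g,Y)\lesssim\ell^\alpha$.

Take $z^\ell=I_hg$ and apply (2.1). For the last assertion, note that $B(0,r)\subset Y$ implies $Y+\overline B(0,\vartheta)\subset(1+\vartheta/r)Y$. ∎

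**Lemma 2.5.** *Assume (H5). There is $\lambda\in(0,1/2]$ with the following property. For each subsolution $z\ge0$ vanishing on $\partial\Omega$, some $z_h$ admissible for $(\mathcal M_h)$ satisfies $\|z-z_h\|_\infty\lesssim h^\lambda$, uniformly in $z$. Moreover, if $z$ is constant on $\Omega\cap B(x,3\sqrt h)$, then $\nabla z_h=0$ on each simplex containing $x$.*

*Proof.* Take $\ell=\sqrt h$, so that $\vartheta\lesssim h^{\alpha/2}$. If $\mathcal N=\emptyset$, Lemma 2.4 applies with a fixed $r$.

Otherwise put $\lambda=\alpha/(2n+2)$ and $\eta=h^\lambda\ge\ell$. The function $z$ is constant on each arc of $\mathcal N$, because $d_\sigma$ vanishes along it. So $z$ takes a bounded number of values $t_i$ on $\mathcal N$. Define
$$\Psi(t)=\Big|[0,t]\setminus\bigcup_i[t_i-4L\eta,\ t_i+4L\eta]\Big|.$$
Since $0\le\Psi'\le1$, the function $\Psi(z)$ is a subsolution. It differs from $z$ by $O(\eta)$. It is constant on $\Omega\cap B(x,3\ell)$ whenever $\operatorname{dist}(x,\mathcal N)\le\eta$.

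Apply Lemma 2.4 to $\Psi(z)$ with $r=c\eta^n$. The total error is at most $C(\eta+h^{\alpha/2}\eta^{-n})\lesssim\eta$. ∎

**Proposition 2.6.** *The global assertions of Theorems 2.2 and 2.3 hold. In both cases there is $\beta_0>0$ such that*
$$u-u_h\le Ch^{\beta_0}\quad\text{in }\Omega.\tag{2.3}$$

*Proof.* If $g$ vanishes on $\partial\Omega$ and $|\nabla g|\le 2L$, then $\|g\|_\infty^{N+1}\lesssim\|g\|_1$.

In the planar case $u_h\le u$. Optimality and Lemma 2.5, with $z=u$, give $\|u-u_h\|_1\lesssim h^\lambda$. This proves the assertions in that case.

In the stabilized case, let $u^{[h]}$ be the maximal subsolution associated with $Z_h$. It dominates both $u$ and $u_h$. The functions $u^{[h]}$ are equi-Lipschitz and decrease as $h\to0$. Their uniform limit has its gradient in every $Z_h$, hence in $Z$. So the limit is $u$.

Apply Lemma 2.4 to $u^{[h]}$, with $r=1/\mu$ and $\ell=\varepsilon^{1/(k+1)}$. Since $(h/\ell)^k\le\varepsilon\ell^{-k}=\ell$, optimality gives
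$$\|u^{[h]}-u_h\|_1+P_h(u_h)\lesssim\mu\,\ell^\alpha .$$
This proves the uniform convergence and (2.3). If $\mathcal N=\emptyset$, then $Z_h=Z$ and $r$ can be taken constant, which removes the factor $\mu$. ∎

## 3. The discrete flux and duality results

### 3.1. Generalities

Fix a regular point $x_0$, its curve $\gamma$, and the starting point $y_0$ of $\gamma$. Near $\gamma$ we have $H(x,\nabla u)=0$, since otherwise a small bump could be added to $u$. So $\nabla_pH(x,\nabla u)$ is an outer normal to $Z(x)$ at $\nabla u$. Its scalar product with $\nabla u$ is positive, because $0\in\operatorname{int}Z(x)$. A positive multiple $b$ of this normal is therefore a smooth field with
$$b\cdot\nabla u=1,\qquad b(x)\cdot p\le1\quad\text{for all }p\in Z(x).\tag{3.1}$$

Since $u$ vanishes on the facet and $u\ge0$, the field $b$ enters $\Omega$ transversally. Its flow satisfies $u(\Phi_t(y))=t$ for $y$ on the facet. Choose $t_1$ slightly larger than $u(x_0)$, and $\rho>0$ small. Then $(y,t)\mapsto\Phi_t(y)$, for $|y-y_0|<\rho$ and $0\le t<t_1$, is a diffeomorphism onto a relatively open set $U\subset\overline\Omega$.

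We take $U$ so small that the properties above hold near $\overline U$, including the bound on shadows in the planar case. For small $r$, the sets $\Omega\cap B(x,r)$ with $x\in\overline U$ are convex and contain half-balls. Also $\overline B(0,c_0)\subset Z=Z_h$ on $\overline U$, for some $c_0>0$.

Define
$$\psi(\Phi_t(y))=\frac t{t_1}+\frac{|y-y_0|^2}{\rho^2},\qquad U_\tau=\{x\in U:\psi(x)<\tau\}.$$
Then $\psi(x_0)<1$. For $\tau<\tau'\le1$, the set $U_\tau$ is at positive distance from $\overline\Omega\setminus U_{\tau'}$. Since $b\cdot\nabla\psi=1/t_1>0$, there is $c_1>0$ such that
$$\nabla u-c_1\nabla\psi\in Z\quad\text{on }U.\tag{3.2}$$

We write
$$w=u-u_h,\qquad e=I_hu-u_h\in V_h.$$
By (3.1), $b\cdot\nabla w\ge0$ a.e. in $U$. Thus $w$ is nonnegative in $U$ and nondecreasing along the flow. By (2.1), we also have on $U$
$$|w-e|+h|\nabla (w-e)|\lesssim h^{k+1},\qquad j_F(I_hu)\le C\le\mu/2.\tag{3.3}$$

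To treat the two cases together, we set $P_h=0$, $Z_h=Z$ and $\varepsilon=h^k$ in the planar case. In both cases $h^k\le\varepsilon\le h^{1/2}$, and $u_h$ maximizes
$$J(v)=\int_\Omega v\,dx-P_h(v).$$
Finally we fix an intermediate scale
$$s=h^\nu,\qquad 0<\nu\le\frac1{4(k+N)},$$
with also $\nu\le\lambda/2$ in the planar case.

### 3.2. Duality for the discrete problem

When $\mathcal N\neq\emptyset$, the usual qualification condition fails for $(\mathcal M_h)$. We therefore dualize only the constraints in $U$.

Let $X$ be the disjoint union of the closed simplices contained in $U$. Gradients of elements of $V_h$ are continuous on the compact space $X$. A subset of $\overline\Omega$ is identified with its preimage in $X$, except that a simplex $T$ stands for its own copy. Let $\mathcal K'$ be the set of $v\in V_h$ that satisfy $\nabla v\in Z_h$ on the remaining simplices.

**Proposition 3.1.** *There is a vector measure $\phi$ on $X$ such that*
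$$J(v)\le J(u_h)+\int_X\nabla(v-u_h)\cdot d\phi\qquad\text{for all }v\in\mathcal K',\tag{3.4}$$
*and such that, for every continuous field $q$ on $X$ with $q(x)\in Z(x)$,*
$$(\nabla u_h-q)\cdot\phi\ge0\quad\text{as a measure}.\tag{3.5}$$
*The nonnegative measures $m=\nabla u_h\cdot\phi$ and $\delta=-\nabla w\cdot\phi$ satisfy*
$$|\phi|\lesssim m,\qquad m(X)\lesssim1,\qquad -c_1\nabla\psi\cdot\phi\le\delta.\tag{3.6}$$

*Proof.* We use the Fenchel–Rockafellar theorem [10, Chapter III] in the following form. Let $\mathcal F,\mathcal G$ be proper, convex and lower semicontinuous, and let $\Lambda$ be bounded and linear. Suppose that $\mathcal F(0)<\infty$ and that $\mathcal G$ is finite and continuous at $0$. Then every minimizer $\bar v$ of $\mathcal F+\mathcal G\circ\Lambda$ admits $\phi\in\partial\mathcal G(\Lambda\bar v)$ with $-\Lambda^*\phi\in\partial\mathcal F(\bar v)$.

Take $\Lambda=\nabla:V_h\to C(X)^N$. Let $\mathcal F=-J$ on $\mathcal K'$ and $\mathcal F=+\infty$ elsewhere. Let $\mathcal G$ be the indicator function of the fields with values in $Z$. It is continuous at $0$ because $\overline B(0,c_0)\subset Z$. We obtain (3.4), together with
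$$\int_X(\nabla u_h-q)\cdot d\phi\ge0$$
for all such fields $q$. Replacing $q$ by $gq+(1-g)\nabla u_h$, for any continuous $0\le g\le1$, gives (3.5).

Constant fields of norm at most $c_0$ give $|\phi|\lesssim m$. The choice $q=\nabla u$ gives $\delta\ge0$, and the field in (3.2) gives the last inequality in (3.6). Finally, $v=0$ in (3.4) gives $m(X)\le J(u_h)\lesssim1$. ∎

### 3.3. The flux does not concentrate

**Proposition 3.2.** *In the planar case, let $\tau<1$. For $x\in U_\tau$ and $h\le t\le4s$,*
$$m(B(x,t))\lesssim t\,s^\kappa .$$

*Proof.* Put $\varrho=8s$, so that $\varrho\ge\sqrt h$ and $\varrho^2\ge h^\lambda$.

*Step 1: the scale $\varrho$.* Let $c=(u(x)-6L\varrho)_+$ and
$$z=\min\big\{u,\ c+(d_\sigma(x,\cdot)-6L\varrho)_+\big\}.$$
This is a nonnegative subsolution vanishing on $\partial\Omega$, and it equals $c$ on $\Omega\cap B(x,6\varrho)$. The second entry of the minimum is at least $u(x)+d_\sigma(x,\cdot)-12L\varrho$. Hence $0\le u-z\le12L\varrho$, and $z=u$ outside $\operatorname{Sh}(x,12L\varrho)$.

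Let $z_h$ be given by Lemma 2.5. Its gradient vanishes on $B(x,3\varrho)$. By (3.5), then (3.4) and $u_h\le u$,
$$m(B(x,3\varrho))\le\int_X\nabla(u_h-z_h)\cdot d\phi\le\int_\Omega(u-z_h)\lesssim\varrho^{1+\kappa}+h^\lambda\lesssim\varrho^{1+\kappa}.\tag{3.7}$$

*Step 2: smaller scales.* It suffices to consider $C_2h\le t\le\varrho/2$, for a large fixed $C_2$. Let
$$\Theta(a)=\tanh\frac{a-u_h(x)}t .$$
Let $0\le g\le1$ equal $1$ on $B(x,\varrho)$, vanish outside $B(x,2\varrho)$, and satisfy $|\nabla g|\lesssim1/\varrho$. Put
$$\xi=I_h\big(g\,(\Theta(u_h)-\Theta(0))\big)\in V_h .$$

Fix a simplex $T$, and set $g_T=\min_Tg$ and $\Theta'_T=\Theta'(u_h(x_T))$. We have $|\Theta''|\le2\Theta'/t$, and $u_h$ oscillates by $O(h)$ on $T$. Therefore, on $T$,
$$g\,(\Theta(u_h)-\Theta(0))=\text{constant}+g_T\Theta'_T\,u_h+O\big(g_T\Theta'_Th^2/t+h/\varrho\big).$$
The operator $I_h$ reproduces the first two terms. An inverse inequality for the remainder gives
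$$\nabla\xi=g_T\Theta'_T\big(\nabla u_h+O(h/t)\big)+O(1/\varrho).$$
For $C_2$ large, (3.6) then yields
$$\nabla\xi\cdot\phi\ge\big(\tfrac12g_T\Theta'_T-C/\varrho\big)\,m\quad\text{on }T.$$

The function $\xi$ is bounded and supported in $B(x,3\varrho)$. Taking $v=u_h-\xi$ in (3.4) gives $\int_X\nabla\xi\cdot d\phi\le\int_\Omega\xi\lesssim\varrho^2$. Moreover $g_T\Theta'_T\gtrsim1/t$ whenever $T$ meets $B(x,t)$. Consequently
$$\frac{m(B(x,t))}t\lesssim\frac{m(B(x,3\varrho))}\varrho+\varrho^2,$$
and (3.7) concludes the proof. ∎

Define
$$K(x)=(h+|x|)^{1-N}\,\mathbf 1_{\{|x|\le2s\}}.$$

**Corollary 3.3.** *In both cases there is $\beta_1>0$ such that, for each $\tau<1$,*
$$\frac{h^k}\varepsilon\sum_T m(T)\,K(x-x_T)\lesssim h^{\beta_1}\qquad\text{for }x\in U_\tau.$$

*Proof.* In the stabilized case the sum is at most $h^{1-N}m(X)$, and $h^{k+1-N}/\varepsilon=h^{1/2}$. In the planar case $\varepsilon=h^k$. Splitting the sum into dyadic annuli, Proposition 3.2 bounds it by $Cs^\kappa|\log h|$. ∎

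## 4. The localization technique

### 4.1. Control of the higher derivatives

Put
$$r_T=\max_{0\le i\le k}|D^ie_T(x_T)|,\qquad a_F=(j_F(u_h)-\mu)_+ .$$
The first lemma is a discrete form of Sobolev's integral representation.

**Lemma 4.1.** *Let $T\subset U$, and let $F_0$ be an interior face of $T$. Then*
$$r_T+h\,j_{F_0}(e)\lesssim s^{-k-N}\int_{\Omega\cap B(x_T,s)}|e|+\sum_Fh^Nj_F(e)\,K(x_F-x_T).$$

*Proof.* The term $F=F_0$ of the sum already controls $h\,j_{F_0}(e)$.

Let $B=\Omega\cap B(x_T,s)$, which is convex. For a.e. $y\in B$, the segment $[x_T,y]$ passes from simplex to simplex through interior faces. The polynomial jump across such a face $F$ has degree at most $k$. Its size at $y$ is thus at most $C(s/h)^kh^{k+1}j_F(e)$. Summing the jumps,
$$|e_T(y)|\le|e(y)|+Cs^kh\sum_{F\cap[x_T,y]\ne\emptyset}j_F(e).$$
The points $y\in B$ whose segment meets a given face $F$ have measure at most $Cs^Nh^{N-1}K(x_F-x_T)$. Integrate over $B$. The equivalence of norms for polynomials on a half-ball gives $r_T\lesssim s^{-k-N}\int_B|e_T|$, and the result follows. ∎

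The next lemma shows that, under (A), the constraint does the work of the penalty.

**Lemma 4.2.** *In the planar case, for $\tau<\tau'<1$,*
$$h^k\sum_{x_F\in U_\tau}h^2a_F\lesssim\int_{U_{\tau'}}w .$$

*Proof.* Let $F$ be an interior edge with $x_F\in U_\tau$. The boundary is straight near $U$, so one endpoint $z$ of $F$ is an interior vertex. Let $\omega$ be the union of the triangles around $z$. In this proof, $\|\cdot\|$ is the maximum norm on $\overline B(z,h)$.

Let $\tilde b$ be the Taylor polynomial of $b$ at $z$ of degree $k-1$. For $T\subset\omega$, the function $\tilde b\cdot\nabla e_T$ is a polynomial of bounded degree. We have $|b-\tilde b|\lesssim h^k$, $|\nabla e|\lesssim1$ and $b\cdot\nabla w\ge0$. With (3.3), this gives
$$\|\tilde b\cdot\nabla e_T\|\lesssim h^{-2}\int_T|\tilde b\cdot\nabla e|\lesssim Q,\qquad Q:=h^{-2}\int_\omega b\cdot\nabla w+h^k.\tag{4.1}$$

Call an edge at $z$ *transversal* if its line makes an angle of at least $\theta_0/2$ with $b(z)$. Let $T,T'$ share such an edge, and put $\pi=e_T-e_{T'}$. By continuity of $e$, the polynomial $\pi$ vanishes on the line of the edge. It is therefore recovered by integrating $b(z)\cdot\nabla\pi$ in the direction $b(z)$. Scaling and the equivalence of norms give
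$$\|\nabla\pi\|\lesssim\|b(z)\cdot\nabla\pi\|\lesssim\|\tilde b\cdot\nabla\pi\|+h\|\nabla\pi\|,$$
with constants depending on $\theta_0$. Absorbing the last term and using (4.1), we get $\|\pi\|\lesssim hQ$.

By (A), at most one edge at $z$ is not transversal. The triangles around $z$ form a cycle of bounded length, and the jumps around this cycle add up to zero. So the bound $\|\pi\|\lesssim hQ$ holds for every edge at $z$. With (3.3), we obtain
$$j_F(u_h)\le C+Ch^{-k-2}\int_\omega b\cdot\nabla w .$$
Since $C\le\mu$, this means $h^{k+2}a_F\lesssim\int_\omega b\cdot\nabla w$.

The patches $\omega$ have bounded overlap. The function $g=(\tau'-\psi)_+$ is bounded below on them by a positive constant. As $w=0$ on $\partial\Omega$,
$$h^k\sum_{x_F\in U_\tau}h^2a_F\lesssim\int_U g\,b\cdot\nabla w=-\int_U w\operatorname{div}(gb)\lesssim\int_{U_{\tau'}}w.\qquad∎$$

### 4.2. The local inequality

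For $\tau<1$, define the local error
$$E(\tau)=h^k+\int_{U_\tau}w+\delta(U_\tau)+\varepsilon\sum_{x_F\in U_\tau}h^Na_F,$$
where the last term is omitted in the planar case. We have $E(\tau)\lesssim1$, by (3.6) and because $J(u_h)\ge J(0)=0$.

**Proposition 4.3.** *There is $\beta>0$ such that, for all $0<\tau_1<\tau_4<1$,*
$$E(\tau_1)\lesssim h^\beta E(\tau_4)+h^k.$$
*The implicit constant depends on $\tau_1$ and $\tau_4$, but $\beta$ does not.*

*Proof.* Fix $\tau_1<\tau_2<\tau_3<\tau_4$. Write $E=E(\tau_4)$ and $\beta=\min(\beta_0,\beta_1,\nu)$, so that $\beta\le1/4$. Let $\mathcal T'$ be the family of simplices within distance $2h$ of $U_{\tau_2}$. Their $3s$-neighbourhoods in $\overline\Omega$ lie in $U_{\tau_3}$.

*Step 1: derivatives of the error.* We have
$$\varepsilon\sum_{x_F\in U_{\tau_3}}h^Na_F\lesssim E.\tag{4.2}$$
This is Lemma 4.2 in the planar case. In the stabilized case it follows from the definition of $E$.

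By (3.3), $j_F(e)\le2\mu+a_F$. The sums of $h^NK(x_F-x_T)$ over $F$, or over $T$, are $O(s)$. Since $s^{-k-N}\le h^{-1/4}$, Lemma 4.1 gives, for $T\in\mathcal T'$ and each interior face $F_0$ of $T$,
$$r_T+h\,j_{F_0}(e)\lesssim s\mu+R_T,\qquad R_T:=h^{-1/4}E+\sum_Fh^Na_F\,K(x_F-x_T).\tag{4.3}$$
Exchange the order of summation, and use (4.2), Corollary 3.3 and $\varepsilon\le h^{1/2}$. This yields
$$\varepsilon\sum_{T\in\mathcal T'}h^NR_T+h^k\sum_{T\in\mathcal T'}m(T)R_T\lesssim h^\beta E.\tag{4.4}$$
Note also that $s\mu\le1$.

*Step 2: the test function.* Let $\chi=(\tau_2-\psi)_+$, extended by zero outside $U$. Fix an integer $p\ge(k+1)^2/\nu$, and put
$$\zeta=\chi^p,\qquad\xi=I_h(\zeta e).$$
Then $0\le\zeta\le1$ and $u_h+\xi\in\mathcal K'$.

Since $D^{k+1}e_T=0$, every term of $D^{k+1}(\zeta e_T)$ contains a derivative of $\zeta$. Thus (2.1) gives, on $\Omega\cap B(x_T,2h)$,
$$|\xi_T-\zeta e_T|+h|\nabla(\xi_T-\zeta e_T)|\lesssim h^{k+1}\,(\chi(x_T)+h)^{p-k-1}\,r_T.\tag{4.5}$$
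Combining this with (3.3), (3.6), (4.3) and (4.4), we get
$$\Big|\int_\Omega(\xi-\zeta w)\Big|+\Big|\int_X\nabla(\xi-\zeta w)\cdot d\phi\Big|\lesssim h^k+h^\beta E.\tag{4.6}$$

Since $w\ge0$, the last inequality in (3.6) gives
$$\nabla(\zeta w)\cdot\phi=-\zeta\,\delta-p\chi^{p-1}w\,\nabla\psi\cdot\phi\ \le\ -\zeta\,\delta+\frac p{c_1}\chi^{p-1}w\,\delta .$$
By (2.3), the last measure has mass at most $Ch^{\beta_0}E$. Now take $v=u_h+\xi$ in (3.4) and use (4.6). The result is
$$\int_\Omega\zeta w+\int_X\zeta\,d\delta+P_h(u_h)-P_h(u_h+\xi)\le C(h^k+h^\beta E).\tag{4.7}$$
As $\zeta\ge(\tau_2-\tau_1)^p$ on $U_{\tau_1}$, this completes the proof in the planar case.

*Step 3: the penalty.* Only the faces $F=T\cap T'$ with $T,T'\in\mathcal T'$ are affected by $\xi$. Put $\chi_F=\chi(x_F)$ and $\zeta_F=\chi_F^p$.

Apply (4.5) to $T$ and to $T'$, and then replace $\zeta$ by $\zeta_F$ in $\zeta(e_T-e_{T'})$. This gives
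$$j_F(\xi-\zeta_Fe)\lesssim(\chi_F+h)^{p-k-1}\big(r_T+r_{T'}+h\,j_F(e)\big).$$
We also have $u_h+\zeta_Fe=(1-\zeta_F)u_h+\zeta_FI_hu$ and $j_F(I_hu)\le\mu/2$. By (4.3), it follows that
$$(j_F(u_h+\xi)-\mu)_+\le(1-\zeta_F)a_F+C(R_T+R_{T'})+\mu\Big(Cs(\chi_F+h)^{p-k-1}-\tfrac12\chi_F^p\Big)_+ .$$

Consider the last positive part. If $\chi_F\le h$, it is $O(h^{p-k-1})$. If $\chi_F>h$, it vanishes unless $\chi_F^{k+1}\lesssim s$, and then it is $O(s^{p/(k+1)})$. By the choice of $p$, both bounds are $O(h^{k+1})$.

Multiply by $\varepsilon h^N$, sum over the faces, and use (4.4):
$$P_h(u_h)-P_h(u_h+\xi)\ge\varepsilon\sum_Fh^N\zeta_Fa_F-C(h^k+h^\beta E).$$
Inserting this in (4.7) completes the proof. ∎

*Proof of Theorems 2.2 and 2.3.* By Proposition 2.6, only (2.2) remains to be proved. Choose $\psi(x_0)<\tau_0<\tau<1$, and let $W=U_{\tau_0}\cap\Omega$.

Apply Proposition 4.3 $\lceil k/\beta\rceil$ times, with fixed levels between $\tau$ and $(1+\tau)/2$. Since $E((1+\tau)/2)\lesssim1$, we obtain
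$$\int_{U_\tau}w\le E(\tau)\lesssim h^k.$$
This is the $L^1$ estimate. The gradient estimate follows from (3.3) and the inverse inequality for $e$.

Now let $T$ meet $W$. There is a fixed $t_2>0$ with $\Phi_t(T)\subset U_\tau$ for $0\le t\le t_2$. As $w$ is nonnegative and nondecreasing along the flow, $\int_Tw\lesssim\int_{\Phi_t(T)}w$ for these $t$.

Since $u\circ\Phi_t=u+t$, a given point lies in $\Phi_t(T)$ only for $t$ in a set of length $O(h)$. Integration in $t$ therefore gives
$$\int_Tw\lesssim h\int_{U_\tau}w\lesssim h^{k+1}.$$
By (3.3) and the inverse inequality, $\|w\|_{L^\infty(T)}\lesssim h^{k+1-N}$. ∎

### 4.3. Application of ALG2

The stabilized problem has the form $\min\mathcal F(v)+\mathcal G(\Lambda v)$ used in [11], with
$$\mathcal F(v)=-\int_\Omega v\,dx,\qquad\Lambda v=\big(\nabla v,\ (v_T-v_{T'})_F\big).$$
The first step of ALG2 is then a symmetric positive definite linear system. The second splits into independent convex problems of fixed dimension, one for each simplex and each face.

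Here $\Lambda$ is injective. Also $\mathcal G$ is continuous at $0$, because $B(0,1/\mu)\subset Z_h$, so a saddle point exists. For fixed $h$, ALG2 therefore converges by [9], even when the original equation is degenerate.

## 5. Examples

### 5.1. The Eikonal equation

Let $H(x,p)=|p|-f(x)$, where $f\ge0$ is Lipschitz on $\overline\Omega$ and $C^\infty$ where it is positive.

**Lemma 5.1.** *Let $x_0$ be regular, and let $y_0\in\partial\Omega$ be the starting point of its curve $\gamma$. Suppose that $u(z)<d_\sigma(y_0,z)$ for every zero $z$ of $f$. Then $x_0$ has a thin shadow, with $\kappa=1/2$.*

*Proof.* The compact set $\{y:d_\sigma(y_0,y)=u(y)\}$ contains no zero of $f$ and meets $\partial\Omega$ only at $y_0$. Take a compact neighbourhood $G$ of it in $\overline\Omega$, on which $f>0$, and which meets $\partial\Omega$ only where $u$ is smooth.

Near a point of $G\cap\Omega$, the function $u$ is the minimum of the uniformly $C^2$ functions $u(y)+d_\sigma(y,\cdot)$, with $y$ on a small sphere. So $u$ is locally semiconcave there with a linear modulus [7]. Let $p_i$ be supergradients of $u$ at $x_i\in G$, taking the gradient at boundary points. Then $|p_i|\le f(x_i)$ and $(p_1-p_2)\cdot(x_1-x_2)\le C|x_1-x_2|^2$. Since $f^{-2}$ is Lipschitz on $G$,
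$$\Big(\frac{p_1}{f(x_1)^2}-\frac{p_2}{f(x_2)^2}\Big)\cdot(x_1-x_2)\le C|x_1-x_2|^2.\tag{5.1}$$

For $x$ on $\gamma$ we have $u(x)=d_\sigma(y_0,x)$, and hence $u(x)+d_\sigma(x,y)\ge d_\sigma(y_0,y)$. By compactness, for $x$ near $\gamma$ and $\eta$ small, every $y\in\overline\Omega$ with $u(x)+d_\sigma(x,y)<u(y)+\eta$ belongs to $G$. It suffices to treat such $\eta$.

Each $y\in\operatorname{Sh}(x,\eta)$ is joined to $x$ by a curve $c$ of $f$-length less than $u(y)-u(x)+\eta$. All points of $c$ satisfy the preceding inequality, so $c$ lies in $G$. Parametrize $c$ by $f$-length, starting from $x$, and put $g=1-(u\circ c)'$. Then $g\ge0$ and $\int g<\eta$.

For a.e. time, every supergradient $p$ at $c$ satisfies $(u\circ c)'=p\cdot\dot c$. Hence
$$f(c)^2\,\big|\dot c-p/f(c)^2\big|^2\le2g .$$
For two such curves, (5.1) gives
$$\frac d{dt}|c_1-c_2|^2\le C|c_1-c_2|^2+C(g_1+g_2).$$
Their lengths are bounded, so Gronwall's lemma yields $|c_1-c_2|\le C\sqrt\eta$ on their common interval.

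Choose $c_1$ with length within $\eta$ of the supremum of all these lengths. Then $\operatorname{Sh}(x,\eta)$ lies within distance $C\sqrt\eta$ of $c_1$, whose Euclidean length is bounded. Its measure is thus at most $C\sqrt\eta$. ∎

If $f>0$, the *cut locus* is the set of endpoints of the maximal minimizing geodesics issued from $\partial\Omega$, for the metric $f|dx|$. It is the image of the graph of the cut time under the normal exponential map, and so has measure zero in the setting below.

**Corollary 5.2.** *Let $\Omega$ be a convex polygon, let $f\in C^\infty(\overline\Omega)$ be positive, and let the quasi-uniform meshes satisfy (A). For every $k\ge1$, the solutions of $(\mathcal M_h)$ satisfy (1.2) on every compact subset of $\Omega$ disjoint from the cut locus.*

*Proof.* A point $x_0$ outside the cut locus lies on a geodesic from $\partial\Omega$ that is still minimizing beyond $x_0$. This geodesic does not start at a corner. Otherwise it would make an acute angle with one of the two sides, and moving its foot along that side would shorten it.

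Before its cut point, a minimizing geodesic is the unique minimizer and has no focal point, so the distance is smooth near it; see [16]. Thus $x_0$ is regular. It has a thin shadow by Lemma 5.1. Theorem 2.2 and a finite covering conclude the proof. ∎

### 5.2. Meshes satisfying (A)

Start from any quasi-uniform triangulation and fix a small $\eta>0$. Consider the triples formed by an interior vertex and two of its neighbours. Keep the boundary vertices fixed, and move the interior vertices one at a time, each by at most $\eta h$.

When a vertex is moved, it is the last to be placed in a bounded number of triples. For each of them, exclude the strip of width $\eta'h$ around the line through the other two points. If $\eta'/\eta$ is small enough, these strips do not cover the disc of allowed positions. Choose a position outside them.

At the end, each triple spans a triangle with area at least $c\eta'h^2$ and sides $O(h)$. So the new mesh satisfies (A), and it is still quasi-uniform.

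### 5.3. Optimality of the order

Let $\Omega=(0,1)^N$ and $f(x)=\exp(x_1)$. Near the centre of the facet $\{x_1=0\}$ we have $u=\exp(x_1)-1$. The points there are regular and have thin shadows.

Let $Q=(t_1,t_2)\times I$ be a box in this region, with $t_1>0$. Every admissible $v\in V_h$ satisfies $f-\partial_1v\ge0$. Integration in $x_1$ gives
$$\int_Q(u-v)\ge(t_2-t_1)\,\|f-\partial_1v\|_{L^1((0,t_1)\times I)}.$$
On each simplex $T$, the function $\partial_1v$ is a polynomial of degree at most $k-1$, whereas $\partial_1^kf\ge1$. Taylor's formula and scaling give $\|f-\partial_1v\|_{L^1(T)}\gtrsim h^{k+N}$. Summing over the simplices,
$$\|u-v\|_{L^1(Q)}\gtrsim h^k.$$
Hence the local $L^1$ order in Theorems 2.2 and 2.3 cannot be improved.
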